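\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\As}{\mathcal{A}^*}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Sharp Pareto Regret for Piecewise-Stationary Multi-Objective Bandits with an Unknown Number of Breakpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multi-objective bandits with piecewise-stationary Bernoulli rewards. For $\gamma_T$ breakpoints, Rezaei Balef and Maghsudi give a Pareto regret bound of order $\gamma_T\log T$, and of order $\gamma_T\log(T/\gamma_T)$ if $\gamma_T$ is known. We present a policy that knows neither $\gamma_T$, nor $T$, nor any gap. In a stationary environment without ties, its regret is $C^*\log T+O((\log T)^{7/8})$ for an explicit $C^*$, and we prove that no consistent policy has a smaller constant. If the breakpoints move every arm and are logarithmically far apart, each segment costs an explicit multiple of the logarithm of its own length. This gives the order $\gamma_T\log(T/\gamma_T)$ without prior knowledge. A lower bound shows that the leading constant is optimal when the arms that are cheapest to certify stay Pareto optimal across each breakpoint, and optimal within a factor of two when the fronts are single arms.
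\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a multi-armed bandit (MAB) problem, an agent repeatedly pulls one of $K$ arms and sees the reward of that arm only. Its regret is what it loses by not knowing the reward distributions. With one objective and fixed distributions, the best attainable regret is logarithmic in the horizon $T$, and its leading constant is known exactly \cite{LR,BK}.

In the multi-objective problem (MoMAB), a reward has $D$ coordinates, such as the data rate and the detection probability of a joint communication and sensing system. In \cite{DN}, the authors define the Pareto regret and bound it for Pareto UCB1. Reference \cite{XK} relates this regret to the regrets of the individual objectives. The closest stationary result is that of Guan and Xu \cite{GX}, who observe that it suffices to certify one Pareto optimal arm. For general bounded rewards they obtain the leading term $64K\log T/g^\dagger$, where $g^\dagger>0$ is the largest lead of a best arm over the runner-up in a single objective. Their lower bound matches this order on a subclass of instances, and they note that it does not describe every instance. Other recent work treats Bayesian regret \cite{EKG} and balanced sampling of the front \cite{Xu}.

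When the distributions change at unknown breakpoints, a common remedy is to restart a stationary policy with a change detector \cite{LLS,Besson}. If a suboptimal arm may change alone, two breakpoints already force a worst-case regret of order $\sqrt T$ \cite{GM}. In \cite{MM,KFH}, the authors therefore study single-objective problems in which all arms change together, and \cite{MM} gives gap-dependent bounds that charge a logarithm of the horizon to each segment. For several objectives, Rezaei Balef and Maghsudi \cite{BM} combine a Pareto UCB policy with a Bayesian detector. They state the bound $O(\gamma_T\log T)$, and $O(\gamma_T\log(T/\gamma_T))$ when the detector is tuned with the number $\gamma_T$ of breakpoints.

We improve these results in the reward model of \cite{BM}. Theorem~\ref{th:stat} determines the exact constant of the stationary Pareto regret, which to our knowledge was not known. Theorem~\ref{th:main} replaces $\log T$ by the logarithms of the segment lengths, has explicit leading constants, and needs no tuning. Theorem~\ref{th:low} is a lower bound that accounts for both learning and detection. We borrow the commitment to a single arm from \cite{GX}, the alternation of tests with long exploitation blocks from the tradition of \cite{GL}, and generalized likelihood ratio detection from \cite{Lai,Besson}. The lower bounds adapt the changes of measure of \cite{LR,BK} and \cite{Lai}; see \cite{GSL} for detection delays under bandit sampling.

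\section{Pareto Certification Policy for MoMAB}
There are $K\ge2$ arms and $D\ge 1$ objectives. A \emph{regime} is a list $\mu=(\mu_1,\dots,\mu_K)$ of vectors in $(0,1)^D$. A pull of arm $i$ returns $D$ independent Bernoulli variables with mean vector $\mu_i$, independently of the past. We write $\|\cdot\|$ for the maximum norm and $L(x)=1+\log x$. Vector inequalities and the addition of scalars are coordinatewise. With $\kl$ the Bernoulli divergence, let
\[
\KL(x,y)=\sum_{j}\kl(x^j,y^j),\qquad \KL^+(x,y)=\sum_{j:\,x^j<y^j}\kl(x^j,y^j).
\]

\begin{definition} (Pareto Regret \cite{DN})
Let $g_i(\mu)=\max_{l\ne i}\min_j(\mu_l^j-\mu_i^j)$. The Pareto gap of arm $i$ is $\Delta_i(\mu)=\max\{g_i(\mu),0\}$. If arm $I_t$ is pulled in round $t$ under the regime $\mu(t)$, then $R(T)=\E\sum_{t\le T}\Delta_{I_t}(\mu(t))$.
\end{definition}

A regime is \emph{regular} if no $g_i(\mu)$ is zero. This is the stability condition of \cite{Xu}, and it excludes only ties. The Pareto front is then $\As(\mu)=\{i:g_i(\mu)<0\}$.

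\begin{definition} (Certification Cost)
For a regular $\mu$ and $a\in\As(\mu)$, let
\begin{equation}
C(\mu,a)=\sum_{i\notin\As(\mu)}\frac{\Delta_i(\mu)}{\KL^+(\mu_i,\mu_a)},\qquad C^*(\mu)=\min_{a\in\As(\mu)}C(\mu,a).
\end{equation}
The set $\Bs(\mu)$ of \emph{cheapest} arms consists of the minimizers.
\end{definition}

\begin{definition} (Margin)
A regime has margin $\eta>0$ if all means lie in $[\eta,1-\eta]$, all $|g_i(\mu)|\ge\eta$, and $C(\mu,a)\ge C^*(\mu)+\eta$ for all $a\in\As(\mu)\setminus\Bs(\mu)$.
\end{definition}

Every regular regime has some margin, which the policy does not know. In all upper bounds, the constants in $O(\cdot)$ depend only on $K$, $D$ and $\eta$.

\subsection{Pareto Certification Policy}
The policy runs in \emph{epochs}. Each epoch tries one arm, its \emph{anchor}, and successive epochs use the anchors $1,2,\dots,K,1,2,\dots$. An epoch (\textbf{Algorithm~\ref{alg:epoch}}) alternates \emph{audits}, which test the anchor, with \emph{leases}, in which only the anchor is played. Every audit uses fresh samples. The probabilities of passing wrongly therefore multiply, and this pays for rapidly growing leases. Put $\psi(w)=(D+2)\log(w+1)$ and
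\begin{gather*}
\rho_k=k^{-1/4},\qquad \delta_k=k^{-5}/16,\qquad b_k=2k+\log(2/\delta_k),\\
p_k=\Big\lceil\tfrac{\sqrt k}{2}\log(2KD/\delta_k)\Big\rceil,\qquad h_k=\Big\lceil\tfrac{\sqrt k}{2}\big(b_k+\log(2D)\big)\Big\rceil .
\end{gather*}
Given an estimate $\hat\mu$, audit $k$ brackets the cost of an arm by
\[
C^{\pm}(a)=\sum_{i\ne a}\frac{\max\{g_i(\hat\mu)\pm2\rho_k,\,0\}}{\KL^+(\hat\mu_i\pm\rho_k,\ \hat\mu_a\mp\rho_k)}.
\]
Arguments of $\KL^+$ are clipped to $[0,1]$. We set $0/0=0$, and $x/0=\infty$ for $x>0$.

\begin{algorithm}[ht]
\caption{One Epoch with Anchor $a$}\label{alg:epoch}
\begin{algorithmic}[1]
\Statex Each pull of an arm $i\neq a$ is immediately preceded by an extra pull of $a$, which the audit ignores.
\State $v\gets0$
\For{$k=1,2,\dots$}
\State Pull every arm $p_k$ times, and let $\hat\mu$ be the means of these samples. \Comment{audit $k$ begins}
\If{$g_a(\hat\mu)>2\rho_k$, or some $a'$ has $g_{a'}(\hat\mu)<-2\rho_k$ and $C^+(a')<C^-(a)$}
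\State The audit \emph{rejects}, and the epoch ends.
\EndIf
\State Pull $a$ another $h_k$ times, and let $y$ be the mean of these samples minus $\rho_k$.
\For{all $i\ne a$}
\State Pull $i$ up to $h_k$ more times, and let $q_w$ be the mean of the first $w$ of these samples.
\State Stop and \emph{clear} $i$ as soon as $w\,\KL^+(q_w,y)\ge b_k+\psi(w)$.
\EndFor
\State If all $i\ne a$ are cleared, the audit \emph{passes} and $v\gets v+1$. \Comment{audit $k$ ends}
\State Pull $a$ for $\lceil e^{v^2}\rceil$ rounds. \Comment{lease}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem} (Exact Constant of the Stationary Pareto Regret)\label{th:stat}

(a) Let $\mu$ have margin $\eta$. For all $T\ge1$, the policy above, with or without the detector of Section~\ref{sec:pw}, satisfies
\[
R(T)\le C^*(\mu)\log T+O\big(L(T)^{7/8}\big).
\]

(b) Suppose that a policy has $R(T)=o(T^\epsilon)$ for every regular regime and every $\epsilon>0$. Then, for every regular $\mu$, it has $\liminf_{T\to\infty}R(T)/\log T\ge C^*(\mu)$.
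\end{theorem}

The coefficient stated in \cite[Theorem 1]{BM} is $\sum_i\Delta_i/\min_{a\in\As}\max_j\kl(\mu_i^j,\mu_a^j)$. In $C^*$, the evidence of the objectives adds up, and the most favorable arm of the front replaces the least favorable one. To compare with \cite{GX}, fix $a\in\As(\mu)$ and, for $i\ne a$, let $d_i=\max_j(\mu_a^j-\mu_i^j)\ge|g_a|$. Every arm $l$ has $\mu_l^j\le\mu_a^j$ for some $j$, so $\Delta_i\le d_i$. Pinsker's inequality gives $\KL^+(\mu_i,\mu_a)\ge2d_i^2$. Hence
\begin{equation}\label{eq:crude}
C^*(\mu)\le\frac{K-1}{2\max_{a\in\As(\mu)}|g_a(\mu)|}\le\frac{K-1}{2\max\{g^\dagger,\eta\}} .
\end{equation}
Section~\ref{sec:ex} shows that the gain over either earlier coefficient can be arbitrarily large.

\section{Piecewise-stationary MoMABs}\label{sec:pw}
Now the horizon consists of segments $m=0,\dots,\gamma_T$ with deterministic lengths $\ell_m$ and regimes $\mu^{(m)}$.

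\begin{definition} (Detectable Environment)
An environment is $\eta$-detectable if
(i) every regime has margin $\eta$;
(ii) $\|\mu_i^{(m)}-\mu_i^{(m-1)}\|\ge\eta$ for every arm $i$ and every $m\ge1$; and
(iii) $\ell_m\ge250D\eta^{-2}\log T$ for $0<m<\gamma_T$.
\end{definition}

The analysis in \cite{BM} bounds the delay of every breakpoint, on any arm, through a minimum detectable gap. Conditions (ii) and (iii) are our explicit form of that premise. Some such conditions are needed. Without (ii), the $\sqrt T$ bound of \cite{GM} applies. Without (iii), a change of one arm can be imitated by inserting a one-round segment in which all arms move.

The detector watches the anchor only. Let $X_1,X_2,\dots$ be all rewards of the anchor in the current epoch. Let $\bar x_s$ be the mean of $X_{\lfloor s/2\rfloor+1},\dots,X_s$, and let $q_{s,w}$ be the mean of $X_{s+1},\dots,X_{s+w}$. Put
\[
r_s=\sqrt{\log(32Ds^6)/s},\qquad B_s=\{x\in[0,1]^D:\|x-\bar x_s\|\le r_s\},\qquad \beta_s=\log\big(16s\log^3(3s)\big).
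\]
We say that \emph{split $s$ fires at $w$} if $1\le w\le s$ and
\begin{equation}\label{eq:fire}
w\min_{x\in B_s}\KL(q_{s,w},x)\ge\beta_s+\psi(w).
\end{equation}
The threshold grows with the age of the epoch, so \textbf{Algorithm~\ref{alg:pw}} needs neither $T$ nor $\gamma_T$.

\begin{algorithm}[ht]
\caption{Piecewise-stationary Pareto Certification}\label{alg:pw}
\begin{algorithmic}[1]
\For{$a=1,2,\dots,K,1,2,\dots$}
\State Discard all data and run Algorithm~\ref{alg:epoch} with anchor $a$.
\State After its $n$-th pull of $a$, end the epoch if some split $s$ fires at $w=n-s$.
\EndFor
\end{algorithmic}
\end{algorithm}

Define the detection cost of a change from $\mu$ to $\nu$ as
\[
G(\mu,\nu)=\max_{a\in\Bs(\mu)}\frac{\Delta_a(\nu)}{\KL(\nu_a,\mu_a)} .
\]

\begin{theorem} (Regret Bound of Piecewise-stationary Pareto Certification)\label{th:main}
In every $\eta$-detectable environment, Algorithm~\ref{alg:pw} satisfies
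\begin{equation}\label{eq:main}
R(T)\le\sum_{m=0}^{\gamma_T}C^*(\mu^{(m)})\log\ell_m+\sum_{m=1}^{\gamma_T}G(\mu^{(m-1)},\mu^{(m)})\log\ell_{m-1}+O\Big(\sum_{m=0}^{\gamma_T}L(\ell_m)^{7/8}\Big).
\end{equation}
\end{theorem}

\begin{corollary} (Unknown Number of Breakpoints)\label{cor}
Let $S=\gamma_T+1$. In every $\eta$-detectable environment,
\[
R(T)\le\Big(\frac{K-1}{2\eta}+\frac1{2\eta^2}\Big)S\log\frac TS+O\big(S\,L(T/S)^{7/8}\big).
\]
Conversely, let $K=2$ and $\eta=0.1$, and let $T/S$ be an integer that meets the bound in (iii). Then every policy has regret $\Omega(S\log(T/S))$ in some $\eta$-detectable environment with $S$ segments.
\end{corollary}

We next examine the constants in \eqref{eq:main}. A \emph{scenario} is a finite sequence $\mu^{(0)},\dots,\mu^{(\gamma)}$ of regular regimes in which every arm changes its mean vector at every step. Let $\bar R(\ell)$ be the largest regret of a policy over all choices of segment lengths in $[\ell,3\ell]$. A policy, which may be told $T$ and $\gamma$, is \emph{consistent} if $\bar R(\ell)=o(\ell^\epsilon)$ for every scenario and every $\epsilon>0$. By Theorem~\ref{th:main}, Algorithm~\ref{alg:pw} is consistent. Let $V(\mu,\nu)$ be the minimum of $\sum_i\Delta_i(\nu)x_i$ over $a\in\As(\nu)$ and $x\in[0,\infty)^K$, subject to
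\begin{equation}\label{eq:lp}
x_i\,\KL^+(\nu_i,\nu_a)\ge1\quad\text{for all } i\notin\As(\nu),\qquad\quad \sum_{i\in\As(\mu)}x_i\,\KL(\nu_i,\mu_i)\ge1 .
\end{equation}

\begin{theorem} (Lower Bound for Piecewise-stationary MoMABs)\label{th:low}
For every consistent policy and every scenario,
\[
\liminf_{\ell\to\infty}\frac{\bar R(\ell)}{\log\ell}\ge C^*(\mu^{(0)})+\sum_{m=1}^{\gamma}V(\mu^{(m-1)},\mu^{(m)}).
\]
\end{theorem}

A change from $\mu$ to $\nu$ thus costs at least $V(\mu,\nu)$, and Algorithm~\ref{alg:pw} pays at most $C^*(\nu)+G(\mu,\nu)$. The first constraint in \eqref{eq:lp} gives $V\ge C^*(\nu)$. If $\Bs(\mu)\subseteq\As(\nu)$, then $G=0$ and \emph{the two constants coincide}. If $\As(\mu)$ is a single arm, as always for $D=1$, the second constraint gives $V\ge G$, so \emph{they differ by a factor of at most two}. We do not obtain the exact constant in general. The last example below shows that no policy attains the lower bound in all scenarios, even up to a constant factor.

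\section{Numerical Examples}\label{sec:ex}
The numbers in this section are evaluations of the formulas. We report no simulations.

\textbf{Stationary Regimes:} The table lists coefficients of $\log T$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Mean vectors & \cite{BM} & \cite{GX} & $C^*$\\
\midrule
$(0.6,\dots,0.6)$, $(0.5,\dots,0.5)$ with $D=5$ & 4.90 & 1280 & 0.980\\
$(0.9,0.1)$, $(0.51,0.51)$, $(0.5,0.5)$ & 50.0 & 492 & 0.0196\\
the three permutations of $(0.8,0.8,0.2)$, and $(0.1,0.1,0.1)$ & 0.0873 & none ($g^\dagger=0$) & 0.0430\\
\bottomrule
\end{tabular}
\end{center}
If $0.51$ is replaced by $0.5+\xi$ in the second row, the three coefficients have orders $1/\xi$, $1$ and $\xi$ as $\xi\to0$.

\textbf{One Breakpoint:} Let two arms change from $(0.6,0.6),(0.5,0.5)$ to $(0.3,0.3),(0.4,0.4)$. The coefficient of $\log\ell$ is $5.04$ in Theorem~\ref{th:main} and $4.76$ in Theorem~\ref{th:low}.

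\textbf{An Unavoidable Gap:} Let $\mu$ consist of $(0.6,0.3)$, $(0.3,0.6)$ and $(0.2,0.2)$, and let $0<\xi\le0.1$. In both $\nu$ and $\nu'$, arms 1 and 2 gain $\xi$ in each objective, while $\nu_3=(0.8,0.5)$ and $\nu_3'=(0.5,0.8)$. The only dominated arm is arm 1 in $\nu$ and arm 2 in $\nu'$, with gap $0.2-\xi$. In both scenarios, $V$ equals the new $C^*$ and stays bounded as $\xi\to0$. In contrast, $G=(0.2-\xi)/J\to\infty$, where $J=\KL(\nu_1,\mu_1)=\KL(\nu_2,\mu_2)$.

The play has the same law in both scenarios until arm 3 is first pulled after the change. By \eqref{eq:delay} in the appendix, a consistent policy makes on average at least $(1-o(1))\log\ell/J$ pulls of arms 1 and 2 between the change and that time. One of the two arms receives at least half of them. So $\bar R(\ell)\ge(G/2-o(1))\log\ell$ in at least one of the two scenarios.

\section{Conclusions}
We determined the optimal constant of the stationary Pareto regret for independent Bernoulli objectives. The same policy pays only the logarithms of the segment lengths in a detectable piecewise-stationary environment, without tuning. The policy concentrates on one arm of the front, so it does not suit applications that need the whole front. We have not optimized the lower-order terms, which may dominate at short horizons. The factor of two for single-arm fronts and the case of dependent objectives remain open.

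\appendix
\subsection{Definitions}
Between two rounds, let $n$ be the number of anchor pulls made in the current epoch, called its \emph{count}. Let $k$ be the index of the latest audit begun, and let $v\le k$ be the number of passes. A new epoch has $n=k=v=0$. Audit $k$ lasts $O(k^{3/2})$ rounds. Because of the extra pulls, any $2w$ consecutive rounds of an epoch contain at least $w$ anchor pulls, and an epoch with count $n$ has lasted at most $2n$ rounds. For $n\ge1$,
\begin{equation}\label{eq:state}
k\le n,\qquad v\le1+\sqrt{\log n},\qquad \log n\le v^2+O(L(k)).
\end{equation}
Indeed, every audit starts with an anchor pull. If $v\ge2$, a lease of length at least $e^{(v-1)^2}$ has been completed. Finally, $n\le k\,(O(k^{3/2})+2e^{v^2})$.

The letters $A,A',A_0,c$ denote positive constants that depend only on $K,D,\eta$, and ``large'' means larger than such a constant. When an epoch ends, we extend its sequence $X_1,X_2,\dots$ by independent draws from the current regime.

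\subsection{Inequalities for $D$-dimensional Spaces}
The function $\KL^+$ is nonincreasing in its first argument and nondecreasing in its second. Let $Q=[\eta/2,1-\eta/2]^D$. Differentiation shows that $\KL^+$ is $O(1)$-Lipschitz on $Q\times Q$, and that $\KL(q,\cdot)$ is $O(1)$-Lipschitz on $Q$, uniformly in $q\in[0,1]^D$. The next lemma is standard.

\begin{lemma} (Deviation Bounds)\label{lem:dev}
Let $q_w$ be the mean of the first $w$ of a sequence of i.i.d.\ reward vectors with mean $x$. For $r,b>0$,
\[
\Pb\{\|q_w-x\|>r\}\le2De^{-2wr^2},\qquad \Pb\{\exists w\ge1:\ w\,\KL(q_w,x)\ge b+\psi(w)\}\le e^{-b}.
\]
\end{lemma}
\begin{IEEEproof}
The first bound is Hoeffding's inequality with a union bound. For the second, $q_w$ takes at most $(w+1)^D$ values, and it takes the value $q$ with probability at most $e^{-w\KL(q,x)}$. The total probability is thus at most $e^{-b}\sum_{w\ge1}(w+1)^{-2}\le e^{-b}$.
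\end{IEEEproof}

\begin{lemma} (False Alarms and Delay)\label{lem:det}

(a) If the $X_u$ with $u>\lfloor s/2\rfloor$ are i.i.d., then split $s$ ever fires with probability at most $\alpha_s=s^{-6}/16+e^{-\beta_s}$.

(b) Let $x,x'\in[\eta,1-\eta]^D$ with $\|x-x'\|\ge\eta$, and let $J=\KL(x',x)$. Fix $X_1,\dots,X_s$ such that $x\in B_s$, and let the later rewards be i.i.d.\ with mean $x'$. Let $H$ be the first $w$ at which split $s$ fires, with $H=s$ if it never does. Then
\[
\E H\le\frac{\log s}{J}+O(L(s)^{3/4}),\qquad \E H^2=O(L(s)^2),\qquad\Pb\{\text{split $s$ never fires}\}=O(s^{-3}).
\]
\end{lemma}
\begin{IEEEproof}
(a) By Lemma~\ref{lem:dev}, $B_s$ misses the true mean with probability at most $2De^{-sr_s^2}=s^{-6}/16$. If $B_s$ contains it, then \eqref{eq:fire} implies the second event of that lemma with $b=\beta_s$.

(b) Since $H\le s$, we may take $s$ large, so that $B_s\subseteq Q$. Let $\Lambda_w$ be the log-likelihood ratio of $x'$ against $x$ on $X_{s+1},\dots,X_{s+w}$. It is a random walk with $O(1)$ steps and drift $J\ge2\eta^2$. Also $w\KL(q_{s,w},x)\ge\Lambda_w$, because the sample mean maximizes the likelihood. The left side of \eqref{eq:fire} is therefore at least $\Lambda_w-O(wr_s)$. For $w\le s$ we have $r_s=O(w^{-1/4})$. So the split fires at $w\le s$ whenever $\Lambda_w\ge\beta_s+Aw^{3/4}$, for a suitable $A$.

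Put $f(w)=Jw-Aw^{3/4}$ and $w_0=\beta_s/J+A'\beta_s^{3/4}$. As $\beta_s\ge1$,
\[
f(w_0)-\beta_s\ge\beta_s^{3/4}\big(A'J-A(1/J+A')^{3/4}\big).
\]
Choose $A'$ so that this is nonnegative and $f'\ge J/2$ on $[w_0,\infty)$. For $w_0\le w\le s$, Hoeffding's inequality gives
\[
\Pb\{\text{no firing up to }w\}\le\Pb\{\Lambda_w-Jw<-J(w-w_0)/2\}\le e^{-c(w-w_0)^2/w}.
\]
Summing these tails yields $\E H\le w_0+O(\sqrt{w_0})$ and $\E H^2=O(w_0^2)$. Since $\beta_s=\log s+O(L(s)^{3/4})$, the first two claims follow. For large $s$ we have $s\ge2w_0$, and taking $w=s$ gives the third.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:stat}}
Fix a regime $\mu$ with margin $\eta$ and omit it from the notation. Call audit $k$ \emph{typical} in either of two cases: $a\notin\Bs$ and the audit rejects; or $a\in\Bs$ and the audit passes with regret at most $2kC^*+A_0k^{3/4}$.

\begin{lemma} (One Audit)\label{lem:audit}
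Let audit $k$ run without interruption under $\mu$.
(a) If $a\in\Bs$, it rejects with probability at most $\delta_k$.
(b) If $a\notin\As$, it passes with probability at most $\delta_ke^{-2k}$.
(c) For a suitable $A_0$, it is typical with probability $1-O(k^{-5})$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:dev}, the event $U_1=\{\max_i\|\hat\mu_i-\mu_i\|\le\rho_k\}$ fails with probability at most $\delta_k$. The event $U_2=\{\mu_a-2\rho_k\le y\le\mu_a\}$ fails with probability at most $e^{-b_k}$.

(a) On $U_1$ we have $|g_i(\hat\mu)-g_i|\le2\rho_k$ for all $i$. By monotonicity, $C^-(a')\le C(\mu,a')\le C^+(a')$ for all $a'\in\As$. Thus $g_a(\hat\mu)<2\rho_k$. Moreover, any $a'$ with $g_{a'}(\hat\mu)<-2\rho_k$ lies in $\As$, so $C^+(a')\ge C^*\ge C^-(a)$. The audit does not reject.

(b) Some arm $i\neq a$ has $\mu_i\ge\mu_a$. On $U_2$, $\KL^+(q_w,y)\le\KL(q_w,\mu_i)$. By Lemma~\ref{lem:dev}, arm $i$ is cleared with probability at most $2e^{-b_k}=\delta_ke^{-2k}$.

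(c) We may take $k$ large and work on $U_1\cap U_2$. If $a\notin\As$, then $g_a(\hat\mu)\ge\eta-2\rho_k>2\rho_k$, and the audit rejects. For $a'\in\As$ and $i\ne a'$ we have $\KL^+(\mu_i,\mu_{a'})\ge2\eta^2$, so the Lipschitz property gives $C^\pm(a')=C(\mu,a')+O(\rho_k)$. Hence, if $a\in\As\setminus\Bs$, any $a'\in\Bs$ causes rejection.

Now let $a\in\Bs$, so that there is no rejection. For $i\ne a$, put $\kappa_i=\KL^+(\mu_i,\mu_a)$ and $w_i=\lceil2k/\kappa_i+A'k^{3/4}\rceil$. Since $w_i\ge ck$, we have $\|q_{w_i}-\mu_i\|\le\rho_k$ except with probability $2De^{-2c\sqrt k}$. In that case $\KL^+(q_{w_i},y)\ge\kappa_i-A\rho_k\ge\kappa_i/2$, and so
\[
w_i\,\KL^+(q_{w_i},y)\ge2k+\big(A'\kappa_i/2-2A/\kappa_i\big)k^{3/4}.
\]
Choose $A'$ so that the bracket is at least $1$. For large $k$ we have $w_i\le h_k$, and the right side exceeds $b_k+\psi(w_i)=2k+O(\log k)$. So each arm $i$ is cleared within $w_i$ pulls. Anchor pulls cost nothing, so the regret is at most $Kp_k+\sum_{i\ne a}\Delta_iw_i=2kC^*+O(k^{3/4})$.
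\end{IEEEproof}

The next lemma allows an arbitrary past, which we need after a breakpoint. Its case $z=0$ proves Theorem~\ref{th:stat}(a).

\begin{lemma} (A Stationary Stretch)\label{lem:stretch}
Start the policy, with or without the detector, from any reachable state with count $z\ge0$. Let the regime be $\mu$ from then on, and let $\ell\ge1$.

(a) The expected regret of the next $\ell$ rounds is at most $C^*\log\ell+O((1+z)^3L(\ell)^{7/8})$.

(b) After any fixed number $\ell'\le\ell$ of rounds, the epoch then in progress satisfies
\[
\E\big[k^{3/2}+\ind\{a\notin\Bs\}\log(1+n)\big]=O\big((1+z)^3L(\ell)^{7/8}\big).
\]
\end{lemma}
\begin{IEEEproof}
Let the process run forever. We first study the initial epoch; the same bounds hold for each later epoch with $z=0$. Draw in advance independent samples for all audits not yet begun. By \eqref{eq:state}, these include all audits of index above $z$. The detector can only truncate the resulting run. Let $F$ be the least integer $F\ge z+1$ such that all audits of index above $F$ are typical. By Lemma~\ref{lem:audit}(c),
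\[
\E F^3\le(1+z)^3+\sum_kk^3\,O(k^{-5})=O((1+z)^3).
\]

\emph{Anchors outside $\Bs$.} Audit $F+1$ rejects if it is reached. So $k\le F+1$ throughout, the audits last $O(F^3)$ rounds in total, and $\log(1+n)=O(F^2)$ by \eqref{eq:state}. If $a\in\As$, the leases cost nothing.

If $a\notin\As$, consider the run without the detector. Let $v_k$ be the number of passes after audit $k$, and put
\[
M_k=\E\big[e^{v_k^2}\,\ind\{\text{no rejection up to audit }k\}\big].
\]
For the initial index $k_0$, \eqref{eq:state} gives $v_{k_0}\le2+\sqrt{\log(1+z)}$, so $M_{k_0}\le e^8(1+z)^2$. A pass in audit $k$ multiplies $e^{v^2}$ by $e^{2v+1}\le e^{2k}$. By independence and Lemma~\ref{lem:audit}(b),
\[
M_k\le M_{k-1}\big(\Pb\{\text{audit $k$ does not reject}\}+\delta_k\big)\qquad(k>k_0).
\]
The factor is always at most $1+\delta_k$, and by Lemma~\ref{lem:audit}(c) it is at most $1/2$ for large $k$. So the remaining leases have expected total length at most $2\sum_{k\ge k_0}M_k=O((1+z)^2)$.

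\emph{Anchors in $\Bs$.} Only the audits cost anything. Audits $F+1,\dots,k-1$ have passed, so \eqref{eq:state} gives $k\le F+1+v\le F+2+\sqrt{\log n}$. The regret of the epoch since the start of the stretch is at most
\begin{equation}\label{eq:epoch}
O(F^3)+\sum_{u\le k}\big(2uC^*+A_0u^{3/4}\big)\le C^*k^2+O(F^3+k^{7/4}).
\end{equation}
During the first $\ell$ rounds, $n\le z+\ell\le F\ell$, so $k\le4F+\sqrt{\log\ell}$. Then \eqref{eq:epoch} is at most
\begin{equation}\label{eq:last}
C^*\log\ell+O\big(F^3L(\ell)^{7/8}\big).
\end{equation}
We use \eqref{eq:last} only if the epoch never ends. If it ends by rejection, then $k\le F$ and \eqref{eq:epoch} is $O(F^3)$. If it ends because split $s$ fires, then $n\le2s$ and \eqref{eq:epoch} is $O(F^3+L(s))$. Splits $s\ge2z$ read only rewards drawn after the start of the stretch. By Lemma~\ref{lem:det}(a), the term $L(s)$ thus contributes at most $L(2z+1)+\sum_s\alpha_sL(s)=O(1+z)$ in expectation.

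\emph{Summing over epochs.} We have shown that the regret of an epoch within the $\ell$ rounds is at most
\[
C^*\log\ell\cdot\ind\{\text{the epoch never ends}\}+Y,\qquad Y\ge0,\quad\E Y=O\big((1+z)^3L(\ell)^{7/8}\big).
\]
At most one epoch never ends. Given the past, a later epoch with anchor in $\Bs$ ends with probability at most $\sum_k\delta_k+\sum_s\alpha_s<1/2$. Any $K$ consecutive epochs include such an anchor, so the expected number of later epochs is at most $2K$. Conditioning at the start of each epoch and summing proves (a). For either kind of anchor, the quantity in (b) is $O(F^3L(\ell)^{3/4})$, with the $F$ of the epoch in progress. Summing over epochs in the same way proves (b).
\end{IEEEproof}

\emph{Proof of Theorem~\ref{th:stat}(b).} Write $\nu$ for the regime, $\ell=T$, and $T_i$ for the number of pulls of arm $i$. Fix $\epsilon\in(0,1)$. It suffices to show that, with probability $1-o(1)$,
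\begin{equation}\label{eq:cert}
\text{some }a\in\As(\nu)\text{ satisfies }\ T_i\,\KL^+(\nu_i,\nu_a)\ge(1-\epsilon)\log\ell\ \text{ for all }i\notin\As(\nu).
\end{equation}
Indeed, \eqref{eq:cert} implies $\sum_i\Delta_i(\nu)T_i\ge(1-\epsilon)C^*(\nu)\log\ell$.

By Markov's inequality, with probability $1-o(1)$ the dominated arms get at most $\ell/2$ pulls, and then some $a\in\As(\nu)$ has $T_a\ge\ell/(2K)$. So fix $a\in\As(\nu)$ and $i\notin\As(\nu)$, and put $\kappa=\KL^+(\nu_i,\nu_a)>0$. We must show that the event
\[
U=\{T_a\ge\ell/(2K),\ \kappa T_i<(1-\epsilon)\log\ell\}
\]
has probability $o(1)$.

Since $\KL(\nu_i,\max\{\nu_i,\nu_a\})=\kappa$, we can choose $\nu_i'\in(0,1)^D$ strictly above $\max\{\nu_i,\nu_a\}$ with $\KL(\nu_i,\nu_i')\le(1+\epsilon)\kappa$, and with no coordinate tied with another arm. Replacing $\nu_i$ by $\nu_i'$ gives a regime $\nu'$ in which $a$ is dominated. This regime is regular. Indeed, $g_i(\nu')\neq0$ as there are no ties, and for $l\ne i$ the number $g_l(\nu')=\max\{g_l(\nu),\min_j((\nu_i')^j-\nu_l^j)\}$ is a maximum of two nonzero numbers.

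Let $\Pb'$ be the law under $\nu'$. The log-likelihood ratio of $\Pb$ against $\Pb'$ is $\Lambda_{T_i}$, where under $\Pb$ the random walk $\Lambda_w$ has positive drift at most $(1+\epsilon)\kappa$. By the strong law, its maximum over $w\le(1-\epsilon)\log\ell/\kappa$ exceeds $(1-\epsilon^2/2)\log\ell$ with probability $o(1)$. Therefore
\[
\Pb(U)\le o(1)+\ell^{1-\epsilon^2/2}\,\Pb'(U)\le o(1)+2K\ell^{-\epsilon^2/2}\,\E'T_a=o(1),
\]
where the last step uses the hypothesis on the policy under $\nu'$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:main}}
We may assume $T\ge100$. Put $\lambda=\lceil112D\eta^{-2}\log T\rceil$, so that $\ell_m\ge2\lambda$ for $0<m<\gamma_T$. Let $a_m,N_m,k_m,v_m$ be the anchor, count, audit index and number of passes at the start of segment $m$.

\emph{Transition $m$} lasts from that moment until this epoch ends or its count reaches $2N_m$. It is empty if $N_m=0$, and in particular for $m=0$. Let $Z_m\in\{0,2N_m\}$ be the count of the epoch in progress just after it. When we study transition $m$, we let the regime $\mu^{(m)}$ continue forever, which does not affect segment $m$.

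For $0<m<\gamma_T$, call breakpoint $m$ \emph{missed} if $N_m\ge\lambda$ and the epoch is still running after $\lambda$ further anchor pulls. This is decided within $2\lambda$ rounds, hence within segment $m$. Let $\Ev_m$ be the event that none of the breakpoints $1,\dots,m-1$ is missed. It is determined before segment $m$ starts.

\emph{Step 1: the reference window.} Let $m\ge1$. On $\Ev_m$, transition $m-1$ finishes within segment $m-1$. Moreover, an epoch that began before segment $m-1$ and outlives it has fewer than $\lambda$ anchor pulls before that segment and at least $\lambda$ inside it. So on $\Ev_m$ at least half of the $N_m$ anchor rewards come from segment $m-1$. In particular $N_m\le2\ell_{m-1}$.

If also $N_m=s\ge1$, then for some arm $i$ and some round $t$ among the last $2s$ rounds of segment $m-1$, $\bar x_s$ is the mean of the first $\lceil s/2\rceil$ rewards of arm $i$ from round $t$ on, all drawn in that segment. A union bound over $(i,t)$ and Lemma~\ref{lem:dev} give
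\begin{equation}\label{eq:ref}
\Pb\big\{\Ev_m,\ N_m=s,\ \|\bar x_s-\mu^{(m-1)}_{a_m}\|>r\big\}\le4KDs\,e^{-sr^2}.
\end{equation}

\emph{Step 2: misses are rare.} Let $0<m<\gamma_T$ and $N_m=s\ge\lambda$. Then $r_s^2\le7D\log T/\lambda\le\eta^2/16$. Suppose that $\bar x_s$ is within $\eta/4$ of the anchor's old mean and $q_{s,\lambda}$ is within $\eta/4$ of its new mean. By (ii), $q_{s,\lambda}$ is at distance at least $\eta/4$ from $B_s$. By Pinsker's inequality, the left side of \eqref{eq:fire} at $w=\lambda$ is at least $\lambda\eta^2/8\ge14D\log T$. As $\beta_s\le3\log T$ and $\psi(\lambda)\le6D\log T$, the split fires. So \eqref{eq:ref} and Lemma~\ref{lem:dev} give
\[
\Pb(\Ev_m\setminus\Ev_{m+1})\le4KDT^2e^{-\lambda\eta^2/16}+2De^{-\lambda\eta^2/8}=O(T^{-5}).
\]
Thus $\Pb(\Ev_m^c)=O(T^{-4})$ for all $m\le\gamma_T$. The expected regret of segment $m$ on $\Ev_m^c$, summed over $m$, is $O(1)$.

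\emph{Step 3: the transition.} Let $m\ge1$, and let $\mathcal G_m$ be the part of $\Ev_m$ on which $N_m\ge1$ and $\mu^{(m-1)}_{a_m}\in B_{N_m}$. Taking $r=r_s$ in \eqref{eq:ref} gives
\[
\E[N_m^3;\,\Ev_m\setminus\mathcal G_m]\le\sum_s s^3\cdot Ks^{-5}/8=O(1).
\]
The transition lasts at most $2N_m$ rounds, so its expected regret on $\Ev_m\setminus\mathcal G_m$ is $O(1)$.

On $\mathcal G_m$, condition on the past and apply Lemma~\ref{lem:det}(b) with $s=N_m$. The transition has at most $H$ anchor pulls and at most $2H$ rounds. Also, $Z_m\ne0$ only if split $N_m$ never fires, which has probability $O(N_m^{-3})$. Together with the preceding display, this gives
\begin{equation}\label{eq:Z}
\E[(1+Z_m)^3;\,\Ev_m]=O(1),
\end{equation}
which also holds for $m=0$.

On $\mathcal G_m$, the anchor pulls of the transition have conditional expected regret at most
\[
\frac{\Delta_{a_m}(\mu^{(m)})}{\KL(\mu^{(m)}_{a_m},\mu^{(m-1)}_{a_m})}\log N_m+O\big(L(N_m)^{3/4}\big).
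\]
The fraction is always at most $1/(2\eta^2)$. It is at most $G_m:=G(\mu^{(m-1)},\mu^{(m)})$ if $a_m\in\Bs(\mu^{(m-1)})$.

The other arms are pulled only in audits. If $H<e^{v_m^2}$, the transition contains no complete lease. It then meets no audits other than $k_m$ and $k_m+1$, which last $O(k_m^{3/2})$ rounds. Otherwise, it lasts at most $2H\le2H^2e^{-v_m^2}$ rounds. By Lemma~\ref{lem:det}(b) and the last bound in \eqref{eq:state}, this quantity has conditional expectation $O(L(N_m)^2e^{-v_m^2})=O(L(k_m)^2)=O(k_m^{3/2})$.

Since $N_m\le2\ell_{m-1}$, the expected regret of transition $m$ on $\Ev_m$ is therefore at most
\begin{equation}\label{eq:trans}
G_m\log\ell_{m-1}+O\big(L(\ell_{m-1})^{3/4}\big)+O\Big(\E\big[k_m^{3/2}+\ind\{a_m\notin\Bs(\mu^{(m-1)})\}\log(1+N_m);\,\Ev_m\big]\Big).
\end{equation}

\emph{Step 4: summation.} By Step 1, $\Ev_m$ is contained in the event that $\Ev_{m-1}$ holds and transition $m-1$ finishes within its segment. On the latter event, apply Lemma~\ref{lem:stretch}(b) conditionally at the end of that transition, with $z=Z_{m-1}$, $\ell=\ell_{m-1}$, and $\ell'$ the number of rounds left in the segment. By \eqref{eq:Z}, the last term of \eqref{eq:trans} is $O(L(\ell_{m-1})^{7/8})$.

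In the same way, apply Lemma~\ref{lem:stretch}(a) at the end of transition $m\ge0$. By \eqref{eq:Z}, the rest of segment $m$ has expected regret at most $C^*(\mu^{(m)})\log\ell_m+O(L(\ell_m)^{7/8})$ on $\Ev_m$. Adding these bounds, \eqref{eq:trans} and Step 2 proves \eqref{eq:main}. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}
The upper bound follows from \eqref{eq:main}, \eqref{eq:crude}, the bound $G\le1/(2\eta^2)$, and Jensen's inequality for the concave functions $\log$ and $L^{7/8}$.

For the converse, we use the two-point argument of \cite{BPR} in each of $S$ segments of length $\ell=T/S$. All means of arm 1 are $0.3$ in even segments and $0.7$ in odd ones. Those of arm 2 are all $0.1$ higher or all $0.1$ lower, by an independent fair sign for each segment. Every such environment is $0.1$-detectable.

Condition on the past of a segment. Let $\Pb_\pm$ be the laws of the segment under the two signs, let $T_2$ count its pulls of arm 2, and put $x=\E_-T_2$. The divergence of $\Pb_-$ from $\Pb_+$ is at most $Dx$. The Bretagnolle--Huber inequality then gives $\Pb_-\{T_2>\ell/2\}+\Pb_+\{T_2\le\ell/2\}\ge e^{-Dx}/2$. So the two regrets sum to at least $0.1\max\{x,\ell e^{-Dx}/4\}=\Omega(\log\ell)$. Averaging over the signs and summing over the segments finishes the proof. \hfill$\blacksquare$

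\subsection{Proof of Theorem \ref{th:low}}
Let $T=2(\gamma+1)\ell$. For $m\ge1$, draw the first round $\tau_m$ of segment $m$ uniformly and independently from $\{2m\ell+1,\dots,(2m+1)\ell\}$. All segment lengths lie in $[\ell,3\ell]$, so $\bar R(\ell)$ is at least the average regret. Fix $m$ and $\epsilon\in(0,1)$. Write $\nu=\mu^{(m)}$, and let $T_i$ count the pulls of arm $i$ in segment $m$.

For fixed breakpoints, the proof of \eqref{eq:cert} applies to this segment. We alter arm $i$ in segment $m$ only, and choose $\nu_i'$ different from its means in the adjacent segments, so that the altered sequence is a scenario. Consistency makes the $o(1)$ terms uniform in the breakpoints. Thus \eqref{eq:cert} holds with probability $1-o(1)$, which settles segment $0$.

For $m\ge1$, write $\mu=\mu^{(m-1)}$, $J_i=\KL(\nu_i,\mu_i)>0$ and $u=\lceil\log\ell/\min_iJ_i\rceil$. Take $\ell$ so large that $u\le\ell$. For a round $\tau$, let $\theta_\tau$ be the first round $t\ge\tau$ with $I_t\notin\As(\mu)$, and let
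\[
U_\tau=\Big\{\sum_{\tau\le t<\min\{\theta_\tau,\,\tau+u\}}J_{I_t}<(1-\epsilon)\log\ell\Big\}.
\]
We claim that
\begin{equation}\label{eq:delay}
\Pb(U_{\tau_m})=o(1).
\end{equation}
Fix the other breakpoints. Let $\Pb_\tau$ be the law when $\tau_m=\tau$, and put $\Pb^\circ=\Pb_{(2m+1)\ell}$. We discard the last $u$ values of $\tau$, which have probability $u/\ell=o(1)$. For the other values, the rounds $\tau,\dots,\tau+u-1$ have regime $\nu$ under $\Pb_\tau$ and regime $\mu$ under $\Pb^\circ$.

The event $U_\tau$ is determined before the reward of round $\min\{\theta_\tau,\tau+u\}$ is seen. Under $\Pb_\tau$, the log-likelihood ratio against $\Pb^\circ$ at that moment equals the sum in the definition of $U_\tau$ plus a stopped martingale with at most $u$ bounded increments. By Chebyshev's inequality, this martingale exceeds $(\epsilon/2)\log\ell$ with probability $o(1)$, uniformly in the breakpoints. Hence
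\[
\Pb_\tau(U_\tau)\le o(1)+\ell^{1-\epsilon/2}\,\Pb^\circ(U_\tau).
\]
By the choice of $u$, the event $U_\tau$ forces $\theta_\tau<\tau+u$. Under $\Pb^\circ$, round $\theta_\tau$ is then a pull of a dominated arm, and each such pull serves at most $u$ values of $\tau$. By consistency,
\[
\sum_\tau\Pb^\circ(U_\tau)\le u\,\E^\circ[\text{number of pulls of dominated arms}]=o(\ell^{\epsilon/2}).
\]
Averaging over the $\ell$ values of $\tau$ proves \eqref{eq:delay}.

By \eqref{eq:cert} and \eqref{eq:delay}, with probability $1-o(1)$ the vector $x_i=T_i/((1-\epsilon)\log\ell)$ satisfies \eqref{eq:lp} for some $a\in\As(\nu)$. So segment $m$ has average regret at least $(1-\epsilon-o(1))V(\mu,\nu)\log\ell$. Summing over $m$ and letting $\epsilon\to0$ proves the theorem. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{LR} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol. 6, 1985.
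\bibitem{BK} A. N. Burnetas and M. N. Katehakis, ``Optimal adaptive policies for sequential allocation problems,'' \emph{Adv. Appl. Math.}, vol. 17, 1996.
\bibitem{DN} M. M. Drugan and A. Now\'e, ``Designing multi-objective multi-armed bandits algorithms: A study,'' in \emph{Proc. IJCNN}, 2013.
\bibitem{XK} M. Xu and D. Klabjan, ``Pareto regret analyses in multi-objective multi-armed bandit,'' in \emph{Proc. ICML}, 2023.
\bibitem{GX} C. Guan and M. Xu, ``Are stochastic multi-objective bandits harder than single-objective bandits?'' arXiv:2604.07096, 2026.
\bibitem{EKG} M. Q. Elahi, M. Kocaoglu, and M. Ghasemi, ``Information-theoretic analysis of multi-objective bandits: Pareto violations \& gap-based regret,'' arXiv:2611.29808, 2026.
\bibitem{Xu} M. Xu, ``Balanced sampling in stochastic multi-objective bandits,'' arXiv:2610.35551, 2026.
\bibitem{LLS} F. Liu, J. Lee, and N. Shroff, ``A change-detection based framework for piecewise-stationary multi-armed bandit problem,'' in \emph{Proc. AAAI}, 2018.
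\bibitem{Besson} L. Besson, E. Kaufmann, O.-A. Maillard, and J. Seznec, ``Efficient change-point detection for tackling piecewise-stationary bandits,'' \emph{J. Mach. Learn. Res.}, vol. 23, 2022.
\bibitem{GM} A. Garivier and E. Moulines, ``On upper-confidence bound policies for non-stationary bandit problems,'' arXiv:0805.3415, 2008.
\bibitem{MM} S. Mukherjee and O.-A. Maillard, ``Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits,'' arXiv:1905.13159, 2019.
\bibitem{KFH} J. Komiyama, E. Fouch\'e, and J. Honda, ``Finite-time analysis of globally nonstationary multi-armed bandits,'' arXiv:2107.11419, 2021.
\bibitem{BM} A. Rezaei Balef and S. Maghsudi, ``Piecewise-stationary multi-objective multi-armed bandit with application to joint communications and sensing,'' arXiv:2302.05257, 2023.
\bibitem{GL} T. L. Graves and T. L. Lai, ``Asymptotically efficient adaptive choice of control laws in controlled Markov chains,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.
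\bibitem{Lai} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{GSL} A. Gopalan, V. Saligrama, and B. Lakshminarayanan, ``Bandit quickest changepoint detection,'' arXiv:2107.10492, 2021.
\bibitem{BPR} S. Bubeck, V. Perchet, and P. Rigollet, ``Bounded regret in stochastic multi-armed bandits,'' in \emph{Proc. COLT}, 2013.
\end{thebibliography}
\end{document}
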